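# When Is the Bag-of-Words Histogram Sufficient? Vocabulary Size for Hölder Densities

Claude

*Autonomous unpublished manuscript*

**Abstract** The bag-of-words model replaces the $n$ key points of an image by a histogram over $m$ visual words. We determine how large $m$ must be for this to cost nothing, asymptotically, in any decision problem with bounded loss. The key points are drawn independently from an $s$-Hölder density on the $d$-dimensional torus, bounded above and below, with $d$ and $s$ fixed. The cost is measured by Le Cam's deficiency. For hard assignment we find the smallest deficiency over all partitions, up to a constant factor. It vanishes exactly when $m\gg n^{d/(2s)}$ if $s\le2$, and exactly when $m\gg n^{d(d+4)/(8s+4d)}$ if $s>2$. For overlapping words of polynomial precision, the size needed is $\min\{n,n^{d/(2s)}\}$ up to logarithmic factors. The two random quantizers of Zhang, Jin and Zhou attain this size: random balls when $d\ge3$ and $1\le s\le d/2$, and smoothed random balls with a tuned bandwidth when $s\ge d/2$. Hence every hard assignment needs polynomially more words than necessary, unless $d/2\le s\le2$.

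**Keywords** Bag-of-words model · Vector quantization · Le Cam deficiency

## 1 Introduction

A bag-of-words representation records how many local descriptors of an image match each word of a vocabulary (Sivic and Zisserman, 2003; Csurka et al., 2004). The words usually come from K-means, and each descriptor, or key point, goes to exactly one word. This is called hard assignment.

Zhang, Jin and Zhou (2010) gave the construction a statistical form, in which the key points are a sample from an unknown density and a word is a function with values in $[0,1]$. They proposed two vocabularies that need no clustering: balls with random centers (QEE) and kernel-smoothed balls (QKE). They bounded the error of the resulting image similarities, and in their experiments both methods did about as well as K-means or better. Their analysis does not cover K-means. It also compares the histogram only with its own expectation, so it does not say how much is lost by discarding the key points.

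We study this loss directly. The histogram is *asymptotically sufficient* if one can simulate from it, without knowing the density, a set of key points whose law is close in total variation to that of the original set. Every procedure that uses the key points can then be imitated from the histogram. For $s$-Hölder densities on the $d$-torus with values in $[1/2,2]$, we prove the following.

1. The smallest simulation error of a hard assignment with $m$ words is of the exact order
$$
\Delta(n,m)=\begin{cases}\min\{1,\;n^{1/2}\,m^{-s/d}\},& s\le2,\\[2pt] \min\{1,\;n^{(d+4)/(4s+2d)}\,m^{-2/d}\},& s>2.\end{cases}\tag{1}
$$
The lower bound holds for arbitrary measurable cells. A global minimizer of the population K-means objective attains it.
2. A vocabulary of polynomial precision, hard or not, needs at least a constant times $\min\{n,n^{d/(2s)}\}/\log n$ words.
3. QEE is asymptotically sufficient with $m\gg n\log n$ words when $d\ge3$ and $s\ge1$. With a tuned radius and bandwidth, QKE is asymptotically sufficient with $n^{d/(2s)}$ words times a power of $\log n$.

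The first statement is the main result. Its second regime cannot be detected by any test between two densities. It comes from small losses in many regions of feature space, which add up when there are many categories.

Section 2 reviews earlier work. Section 3 sets up the problem and proves the bounds. Section 4 compares the three quantization methods, and Section 5 concludes.

## 2 Related Work

In computer vision, van Gemert et al. (2008) showed the benefit of soft assignment experimentally. Lazebnik and Raginsky (2009) trained codebooks so that the word of a single descriptor is nearly sufficient for its class label. Compressive learning (Gribonval et al., 2021) controls the excess risk of a specified task from pooled random features. Another line of work asks whether an encoding determines its input, for single points (Plan and Vershynin, 2014) or for multisets (Amir et al., 2023; Dym et al., 2025). Lemma 4 below is a tool of this kind.

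Deficiency is due to Le Cam (1964). Multinomial approximation of experiments was studied by Müller (1979) and by Luckhaus and Sauermann (1989). The closest result to ours is that of Carter (2002), extended by Mariucci (2016). It bounds from above the loss caused by binning a one-dimensional sample, using piecewise linear interpolation and at most two derivatives. Binning also enters the equivalence of density estimation and white noise (Brown et al., 2004). Hayashi and Tan (2018) found the memory needed for approximate sufficiency in parametric families. We know of no earlier determination of the optimal deficiency of a partition over a Hölder class, and the second regime of (1) appears to be new even for $d=1$.

Several ideas in the proofs are borrowed. The Neumann series in Lemma 1 comes from irregular sampling (Feichtinger and Gröchenig, 1992), and we add a choice of kernel that makes it positive. The two-stage use of a pilot estimate follows Nussbaum (1996). Ray and Schmidt-Hieber (2018) bounded deficiencies from below by accumulating small differences under a product prior. Theorem 2 follows that principle with a different decision problem. Theorem 3 uses an argument familiar from inference under communication constraints (Acharya et al., 2020). Theorem 5 combines approximation by exponential families (Barron and Sheu, 1991) with norming sets (Jetter et al., 1999).

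## 3 Sufficiency of the Bag-of-Words Representation

We first define the loss of information, then treat hard assignment, and finally overlapping words.

### 3.1 The Statistical Setting

The feature space is $\mathcal X=\mathbb R^d/\mathbb Z^d$, with its flat distance and Lebesgue measure. Fix $s,L>0$. The norm $\|\cdot\|_{C^s}$ controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorm of order $s-\lceil s\rceil+1$ of the highest ones. The key points $x_1,\dots,x_n$ are drawn independently from an unknown density in
$$
\mathcal Q=\Big\{q:\ \int q=1,\ \ \tfrac12\le q\le2,\ \ \|q-1\|_{C^s}\le L\Big\}.
$$
Positive constants $c,C$ may change from line to line. They depend only on $d,s,L$, and in Section 3.3.2 on the radius $\rho$.

A *vocabulary* is a list $F=(f_1,\dots,f_m)$ of measurable functions $\mathcal X\to[0,1]$. It may be random or learned from other images, but it is independent of $x_1,\dots,x_n$. The histogram has entries $\hat h^k=n^{-1}\sum_l f_k(x_l)$.

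The vocabulary is *hard* if the $f_k$ are the indicators of a partition $W_1,\dots,W_m$. We ignore null cells and call the index of the cell containing a point its *label*. Listing the labels counted by a hard histogram in random order gives $n$ independent labels.

**Definition 1** *The deficiency of $F$ is*
$$
\delta_n(F)=\inf_{\mathsf K}\ \sup_{q\in\mathcal Q}\ \mathrm{TV}\big(\text{law of }\mathsf K(\hat h),\ q^{\otimes n}\big),
$$
*where $\mathsf K$ ranges over randomized maps from histograms to $\mathcal X^n$. The deficiency of any other statistic is defined in the same way.*

For every loss with values in $[0,1]$, the histogram can thus match the risk of any rule based on the key points to within $\delta_n(F)$, simultaneously for all $q\in\mathcal Q$. For a collection of independently sampled images, the errors at most add.

We record three elementary facts. First, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give, for any density $u$ and any $q\in\mathcal Q$,
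$$
\mathrm{TV}(u^{\otimes n},q^{\otimes n})\le\sqrt n\,\|u-q\|_2. \tag{2}
$$

Second, fix smooth functions $\psi^{(0)},\dots,\psi^{(d)}$ with compact support in $(-\frac12,\frac12)^d$, integral zero and absolute value at most one. We require $\psi^{(0)}=\frac12$ and $\psi^{(i)}(y)=y_i$, $1\le i\le d$, on the *core* $[-\frac14,\frac14]^d$. Given an integer $K$, divide $\mathcal X$ into $p=K^d$ cubic blocks $Q_j$ with centers $z_j$ and cores $Q_j^\circ$. For $\psi$ in this list put $\psi_j(x)=\psi(K(x-z_j))$. There is a constant $\kappa\in(0,\frac12]$ such that
$$
q_\theta=1+a\sum_j\theta_j\psi_j\in\mathcal Q\qquad\text{whenever }|\theta_j|\le1,\ \ 0\le a\le\kappa K^{-s}. \tag{3}
$$

Third, write $\mathbb E_0$ for expectation under uniform sampling. Suppose $\int u=0$, $|u|\le1$ and $\int u^2\ge\frac12\int(\psi^{(0)})^2$. Put $S=n^{-1/2}\sum_lu(x_l)$ and suppose $t=a\sqrt n\le1$. Then
$$
\mathbb E_0\Big|\prod_l(1+au(x_l))-1-tS\Big|\le t^2,\qquad \mathbb E_0|S|\ge c_*>0. \tag{4}
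$$
Indeed, by orthogonality the remainder has second moment at most $e^{t^2}-1-t^2\le t^4$. Also $\mathbb E_0S^4\le3$ and $\mathbb E_0|S|\ge(\mathbb E_0S^2)^{3/2}(\mathbb E_0S^4)^{-1/2}$.

### 3.2 Hard Assignment

#### 3.2.1 Simulating Key Points from Their Labels

Let $P$ be the operator that averages a function over each cell. Redrawing each point uniformly in its cell produces the density $Pq$, which is accurate only to first order. The next lemma reaches second order whatever the shapes of the cells.

**Lemma 1** *Suppose all cells have diameter at most $b$. There is a positive linear operator $A$ with $A=AP$, $A1=1$ and $\int Au=\int u$, such that*
$$
\|Au-u\|_r\le Cb^2\|\nabla^2u\|_r\quad(r=2,\infty),\qquad \|Au-u\|_\infty\le Cb^s\|u\|_{C^s}\quad(s\le2).
$$

*Proof* Let $\varphi_0$ be the probability density on $\mathbb R^d$ proportional to $(1+|x|)^{-d-3}$. It is even, it has a finite second moment, and $\log\varphi_0$ is $(d+3)$-Lipschitz. Since one of $|y|$ and $|x-y|$ is at least $|x|/2$, we also have $\varphi_0*\varphi_0\le2^{d+4}\varphi_0$.

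Let $\varphi$ be the periodization of $\ell^{-d}\varphi_0(\cdot/\ell)$, and let $G$ be convolution with $\varphi$. Then $\varphi*\varphi\le2^{d+4}\varphi$, and $\log\varphi$ is $(d+3)/\ell$-Lipschitz.

The kernel of $D=G(\mathrm{Id}-P)$ is $\varphi(x-y)$ minus its average over the cell of $y$. Its absolute value is at most $(e^{(d+3)b/\ell}-1)\varphi(x-y)$. Choose $\ell=Cb$ so that this factor is at most $2^{-d-5}$. Then $D$ has norm at most $\frac12$ on every $L^r$, and the kernel of $D^kG$ is at most $2^{-k}\varphi(x-y)$ in absolute value. Hence $G+\sum_{k\ge1}D^kG$ has a nonnegative kernel, and
$$
A=(\mathrm{Id}-D)^{-1}GP
$$
is positive. It preserves integrals because $\int Du=0$. Since $GP=G-D$,
$$
A-\mathrm{Id}=(\mathrm{Id}-D)^{-1}(G-\mathrm{Id}).
$$
Thus $A1=1$ and $\|Au-u\|_r\le2\|Gu-u\|_r$. The stated bounds follow from
$$
Gu(x)-u(x)=\tfrac12\int\varphi_0(y)\,[u(x+\ell y)+u(x-\ell y)-2u(x)]\,dy.\qquad\square
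$$

The operator $A$ is doubly stochastic, so it is a contraction on $L^2$. Replacing the label $k$ by a draw from the density $A1_{W_k}/|W_k|$ produces a point with density $Aq$.

**Theorem 1** *Let $n\ge2$. If $F$ is hard and its cells have diameter at most $b$, then $\delta_n(F)\le C\,\Delta(n,b^{-d})$.*

*Proof* For $s\le2$, apply $A$ to each label and use (2).

Now let $s>2$ and $K=\lceil n^{1/(2s+d)}\rceil$. We must show $\delta_n(F)\le C\sqrt n\,b^2K^{2-s}$. The right side is of order $K^{d/2}(Kb)^2$, so we may assume that $Kb$ is below a small constant.

*Step 1: correction by a guess.* For $g\in\mathcal Q$ put $e=g-Ag$. Then $\int e=0$, $\|e\|_\infty\le Cb^2$ and $Ag\ge\frac12$. Let $e_\pm$ be the positive and negative parts of $e$, and let $\alpha=e_-/Ag\in[0,1]$. Define a Markov operator by
$$
\Gamma u=(1-\alpha)u+\Big(\int\alpha u\Big)\frac{e_+}{\|e_+\|_1},
$$
with $\Gamma=\mathrm{Id}$ if $e=0$. It satisfies $\Gamma Ag=g$. Since $\|e_-\|_2\|e_+\|_2\le\|e\|_\infty\|e_+\|_1$, it also satisfies $\|\Gamma u-u\|_2\le4\|e\|_\infty\|u\|_2$.

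Put $A_g=\Gamma A$. Then $A_gq-q=(\Gamma-\mathrm{Id})A(q-g)+(A-\mathrm{Id})(q-g)$. In terms of the Sobolev norm $H^2$, this gives
$$
\|A_gq-q\|_2\le Cb^2\|q-g\|_{H^2}. \tag{5}
$$

*Step 2: a guess from $n'\ge n/3$ labels.* Let $\Pi$ be the orthogonal projection onto the trigonometric polynomials of degree at most $K$ in each variable. For $u$ in its range,
$$
\|Pu\|_2\ge\|Au\|_2\ge(1-Cb^2K^2)\|u\|_2\ge\tfrac12\|u\|_2.
$$
So $\Pi P\Pi$ has an inverse of norm at most $4$ on that range.

Let $\bar q$ be the histogram density estimate, whose mean is $Pq$. The inner product $\langle\bar q,u\rangle$ is the average of $n'$ values $Pu(x_l)$, so its variance is at most $2\|u\|_2^2/n'$. Put $\tilde q=(\Pi P\Pi)^{-1}\Pi\bar q$. Then
$$
\tilde q-\Pi q=(\Pi P\Pi)^{-1}\big[\Pi(\bar q-Pq)+\Pi P(q-\Pi q)\big].
$$
Jackson's theorem, applied to $q$ and its derivatives, gives $\|q-\Pi q\|_2\le CK^{-s}$ and $\|q-\Pi q\|_{H^2}\le CK^{2-s}$. Therefore
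$$
\mathbb E\|\tilde q-\Pi q\|_2^2\le C(K^d/n+K^{-2s})\le CK^{-2s},\qquad \mathbb E\|\tilde q-q\|_{H^2}\le CK^{2-s}.
$$
Let $g$ be the $H^2$-projection of $\tilde q$ onto the closed convex set $\mathcal Q$. It satisfies the same $H^2$ bound.

*Step 3: two passes.* Split the labels into two groups, each of size at least $n/3$. Compute $g$ from the first group and apply $A_g$ to each label of the second. We now hold the first group of labels and a set of simulated points. By (2) and (5), their joint law is within $C\sqrt n\,b^2K^{2-s}$ of the law of those labels together with an independent sample from $q$.

Next compute a new guess from the labels of the simulated points, and use it to convert the first group. Applied to the ideal pair, this pass makes an error with the same bound. Randomized maps contract total variation, so the two errors add. $\square$

**Remark** The theorem applies to K-means with $b=Cm^{-1/d}$. Let $v_1,\dots,v_m$ minimize $\int\min_k|x-v_k|^2q_0(x)\,dx$ for some $q_0\in\mathcal Q$. Their covering radius $R$ is at most $Cm^{-1/d}$, by the following known argument (see Gruber, 2004). By packing and Markov's inequality, some word has a neighbor within $Cm^{-1/d}$, cell mass at most $4/m$ and cell cost at most $Cm^{-1-2/d}$. Deleting it costs at most $Cm^{-1-2/d}$. Reinserting it at the farthest point gains at least $cR^{d+2}$, and by optimality the gain cannot exceed the cost.

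#### 3.2.2 A Lower Bound for All Partitions

A cell may be scattered over many blocks. The first lemma refines the partition so that different perturbations are observed separately, while a definite error remains.

**Lemma 2** *Let a partition into $m$ cells and an integer $K$ be given. There are $\psi\in\{\psi^{(0)},\dots,\psi^{(d)}\}$, a set $J$ of blocks, and disjoint regions $R_j\supset Q_j$ $(j\in J)$ with $|R_j|\le2/p$, such that*
$$
\sum_{j\in J}\|\psi_j-P'\psi_j\|_2^2\ge c\min\{1,K^2m^{-2/d}\}.
$$
*Here $P'$ averages over the refined cells $W_k\cap R_j$ and $W_k\setminus\bigcup_jR_j$.*

*Proof* Call a piece $W_k\cap Q_j$ *large* if its measure exceeds $|W_k|/4$, and *small* otherwise. There are at most $3m$ large pieces. The cores have total measure $2^{-d}$.

Suppose the large pieces cover at least half of this measure. Take all the blocks, with $R_j=Q_j$. If a piece meets its core in a set $Z$, its contributions for $\psi^{(1)},\dots,\psi^{(d)}$ add up to at least
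$$
K^2\min_z\int_Z|x-z|^2dx\ge cK^2|Z|^{1+2/d},
$$
because a ball minimizes the second moment for a given volume. By convexity, the sum over the large pieces is at least $cK^2m^{-2/d}$. One of the $d$ functions carries at least a fraction $1/d$ of this sum.

Otherwise the small pieces cover at least half of the cores, and we take $\psi=\psi^{(0)}$. Put each block in $J$ independently with probability $\frac18$. Call $W_k$ *free* if at least half of it lies outside the chosen blocks. For a small piece $W_k\cap Q_j$, Markov's inequality shows that, with probability at least $\frac1{16}$, $j\in J$ and $W_k$ is free. We can therefore fix $J$ so that
$$
\sum_{j\in J}\ \sum_{W_k\text{ free}}|W_k\cap Q_j^\circ|\ge2^{-d-5}.
$$
In each free cell choose disjoint sets $E_{kj}$, $j\in J$, outside the chosen blocks, with $|E_{kj}|=|W_k\cap Q_j^\circ|$. Put $R_j=Q_j\cup\bigcup_kE_{kj}$. The function $\psi_j$ equals $\frac12$ on $W_k\cap Q_j^\circ$ and $0$ on $E_{kj}$. So the refined cell $W_k\cap R_j$ contributes at least $|W_k\cap Q_j^\circ|/8$. $\square$

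The second lemma measures the loss within one region, which we equip with its uniform probability measure.

**Lemma 3** *Let $\psi$ have mean zero and $|\psi|\le1$, and let $a\le\frac12$. Given a finite partition, let $\bar\psi$ be the cell average of $\psi$, and put $r=\psi-\bar\psi$ and $\eta=\mathbb E_0r^2$. Draw a uniform sign $\theta$, and then $N$ independent points with density $1+a\theta\psi$. Let $M$ and $M'$ be the posterior means of $\theta$ given the points and given their labels. Let $I(N)$ and $I'(N)$ be the corresponding mutual informations. Then:*

*(i) $0\le I(N)-I'(N)\le2Na^2\eta$ and $0\le I(N+1)-I(N)\le a^2$.*

*(ii) If $Na^2\le1$, then $\mathbb E(M-M')^2\ge cNa^2\eta$.*

*Proof* (i) Both differences are conditional mutual informations, so each is at most the expected divergence from any reference law that does not depend on $\theta$. Given $\theta$ and its label, a point has density $1+a\theta r/(1+a\theta\bar\psi)$ relative to the uniform law on its cell. The expected $\chi^2$-divergence is at most $2a^2\eta$, which gives the first bound. The second follows from $\chi^2(1+a\theta\psi\,\|\,1)\le a^2$.

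(ii) Put $\ell_\pm=\prod_l(1\pm a\psi(x_l))$, $\bar\ell=(\ell_++\ell_-)/2$ and $U=\sum_lr(x_l)$. Under $\mathbb E_0$, the variable $U$ is orthogonal to every function of the labels. By Cauchy–Schwarz,
$$
(\mathbb E_0[UM])^2=(\mathbb E_0[U(M-M')])^2\le\mathbb E(M-M')^2\cdot\mathbb E_0[U^2/\bar\ell]. \tag{6}
$$
We have
$$
1\le\mathbb E_0\frac1{1+a\psi}\le1+2a^2,\qquad \mathbb E_0\frac{r^2}{1+a\psi}\le2\eta,\qquad\Big|\mathbb E_0\frac r{1+a\psi}\Big|\le2a\sqrt\eta.
$$
Expanding $U^2$ and using $1/\bar\ell\le2/\ell_+$ gives $\mathbb E_0[U^2/\bar\ell]\le2e^2(2N\eta+4N^2a^2\eta)\le CN\eta$.

Next, $M=\tanh\big(\Lambda+\operatorname{artanh}(a\psi(x_1))\big)$, where $\Lambda=\sum_{l\ge2}\operatorname{artanh}(a\psi(x_l))$. For $|y|\le\frac12$ we have $|\operatorname{artanh}y-y|\le y^2$. Hence $\mathbb E_0\Lambda^2\le5$, and $|\Lambda|\le3$ with probability at least $\frac49$.

For fixed $\Lambda$, the quantity $M$ is an increasing function of $\psi(x_1)$, with slope at least $ca$ when $|\Lambda|\le3$. Its covariance with $\psi(x_1)$ within a cell is therefore always nonnegative. When $|\Lambda|\le3$, it is at least $ca$ times the variance of $\psi$ in that cell. Thus $\mathbb E_0[UM]=N\,\mathbb E_0[r(x_1)M]\ge cNa\eta$, and (6) proves (ii). $\square$

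**Theorem 2** *There is $n_0=n_0(d,s,L)$ such that, for $n\ge n_0$, every hard vocabulary with $m$ words satisfies $\delta_n(F)\ge c\,\Delta(n,m)$.*

*Proof* First let $s\le2$. Take the least $K$ with $p=K^d\ge2m$, and $\psi=\psi^{(0)}$. Consider the polytope of $\theta\in[-1,1]^p$ with $\int_{W_k}\sum_j\theta_j\psi_j=0$ for all $k$. A vertex has at least $p-m\ge p/2$ coordinates equal to $\pm1$. Use it in (3) with $a=c\min\{K^{-s},n^{-1/2}\}$ and $c$ small. The histogram has the same law under $q_\theta$ as under the uniform density, so by (4)
$$
2\delta_n(F)\ge\mathrm{TV}(q_\theta^{\otimes n},1)\ge ca\sqrt n\ge c\,\Delta(n,m).
$$

Now let $s>2$. Put $K=\lfloor n^{1/(2s+d)}\rfloor$, $p=K^d$ and $a=\kappa\sqrt{p/n}\le\kappa K^{-s}$, and apply Lemma 2.

*Step 1: the categories.* Draw $\theta$ from the uniform law $\pi$ on $\{\pm1\}^J$, and sample from $q_\theta=1+a\sum_{j\in J}\theta_j\psi_j$. Let $N_j$ be the number of key points in $R_j$. The vector $\mathbf N=(N_j)$ is independent of $\theta$. Given $\mathbf N$, the regions are independent instances of Lemma 3 for the refined partition. We index their quantities by $j$. By Lemma 2,
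$$
H:=\sum_{j\in J}\eta_j\ge cp\min\{1,K^2m^{-2/d}\}. \tag{7}
$$
Let $\omega\sim\pi$ be independent of everything else. The posterior densities at $\omega$, relative to $\pi$, given the key points and given the refined labels, are
$$
Y=\prod_j(1+\omega_jM_j),\qquad Y'=\prod_j(1+\omega_jM_j').
$$

*Step 2: a decision problem.* For $t>0$, ask for a list $\mathcal L\subset\{\pm1\}^J$ with $t\pi(\mathcal L)\le1$. The reward is $1\{\theta\in\mathcal L\}-t\pi(\mathcal L)$, which lies in $[-1,1]$. The best list is the set where the posterior density exceeds $t$, and it is admissible by Markov's inequality.

The best expected reward is thus $\mathbb E(Y-t)_+$ from the key points. From the histogram it is at most $\mathbb E(Y'-t)_+$, since the refined labels determine the histogram. Hence
$$
\mathbb E(Y-t)_+-\mathbb E(Y'-t)_+\le2\delta_n(F).
$$
Put $\mu=\mathbb E\sum_jI_j(N_j)$ and $w=4(3\sqrt p+H)$. Define
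$$
\Phi(y)=\int_{e^{\mu-w}}^{e^{\mu+w+1}}(y-t)_+\,\frac{dt}t .
$$
This function is convex, $\Phi''(y)=1/y$ on the interval of integration, and
$$
\mathbb E\Phi(Y)-\mathbb E\Phi(Y')\le2(2w+1)\,\delta_n(F). \tag{8}
$$

*Step 3: one region at a time.* Order $J$ and let $Y_j=\prod_{i<j}(1+\omega_iM_i)\prod_{i>j}(1+\omega_iM_i')$. The left side of (8) is the sum over $j$ of
$$
T_j=\mathbb E\big[\Phi(Y_j(1+\omega_jM_j))-\Phi(Y_j(1+\omega_jM_j'))\big].
$$
Expand $\xi\mapsto\Phi(Y_j\xi)$ at $1+\omega_jM_j'$. Given $\mathbf N$, the factor $Y_j$ is independent of region $j$, and $M_j'$ is the conditional mean of $M_j$ given the labels there. So the linear term has mean zero. The remainder is nonnegative.

Suppose $|\log Y_j-\mu|\le w$ and $\omega_j(M_j+M_j')\ge0$. Then the upper half of the interval between $1+\omega_jM_j$ and $1+\omega_jM_j'$ lies in $[1,2]$. On that half the second derivative is $Y_j/\xi\ge Y_j/2$, so the remainder is at least $Y_j(M_j-M_j')^2/16$. At least one of the two values of $\omega_j$ satisfies the sign condition.

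Let $Y_j^*$ be $Y_j$ with $\omega$ replaced by $\theta$. Each factor of $Y_j$ is a posterior density, so, given $\mathbf N$, weighting the law of $Y_j$ by $Y_j$ gives the law of $Y_j^*$. Therefore
$$
T_j\ge\tfrac1{32}\,\mathbb E\Big[\Pr\big(|\log Y_j^*-\mu|\le w\mid\mathbf N\big)\ \mathbb E\big((M_j-M_j')^2\mid\mathbf N\big)\Big]. \tag{9}
$$

*Step 4: the window has enough probability.* Given $\mathbf N$, the variable $\log Y_j^*$ is a sum of at most $p$ independent terms with means $I_i(N_i)$ or $I_i'(N_i)$. Its deviation from $\mu$ has four sources.

- Each term has second moment at most $1$, because $y\log^2y\le1$ on $[0,2]$. The conditional standard deviation is thus at most $\sqrt p$.
- Replacing each $I_i'$ by $I_i$ changes the conditional mean by at most $2a^2\sum_iN_i\eta_i$. This has expectation at most $4\kappa^2H\le H$.
- The omitted term $I_j(N_j)$ is at most $\log2$.
- Moving one key point changes $\sum_iI_i(N_i)$ by at most $a^2$. By the Efron–Stein inequality, its variance is at most $na^4\le p$.

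Hence $\mathbb E|\log Y_j^*-\mu|\le3\sqrt p+H$, and $|\log Y_j^*-\mu|\le w$ with probability at least $\frac34$.

The count $N_j$ is binomial with mean in $[n/p,2n/p]$, and $n/p\to\infty$. So for $n\ge n_0$ we have $n/(2p)\le N_j\le4n/p$ with probability at least $\frac34$. On that event $\kappa^2/2\le N_ja^2\le1$. Both events hold together with probability at least $\frac12$, so (9) and Lemma 3(ii) give $T_j\ge c\eta_j$.

Summing over $j$ and using (7) and (8),
$$
\delta_n(F)\ge\frac{cH}{\sqrt p+H}\ge c\min\{1,K^{d/2+2}m^{-2/d}\}\ge c\,\Delta(n,m).\qquad\square
$$

**Remark** For $s>2$, no comparison of two densities could give this threshold. Suppose the cells have diameter at most $b$ with $\sqrt n\,b^s\to0$. Let $u=q_1-q_0$ for any sequence of pairs in $\mathcal Q$. Splitting $u$ at frequency $\varepsilon/b$ gives, for each fixed $\varepsilon>0$ and small $b$,
$$
b^2\|u\|_{H^2}\le C(\varepsilon^2\|u\|_2+\varepsilon^{2-s}b^s).
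$$
If $\sqrt n\|u\|_2$ stays bounded, then by (5) the operator $A_{q_0}$ simulates both samples with vanishing error. If $\sqrt n\|u\|_2\to\infty$, then eventually $\|Pu\|_2\ge\|Au\|_2\ge\|u\|_2/2$, and the labels already separate the two densities. Thus $m\gg n^{d/(2s)}$ words preserve every test between two densities, although sufficiency needs polynomially more.

### 3.3 Overlapping Words

#### 3.3.1 A Lower Bound for Every Finite Representation

**Theorem 3** *There is $c>0$ such that every statistic of the $n$ key points taking at most $2^B$ values, with $B\le c\min\{n,n^{d/(2s)}\}$, has deficiency at least $c$.*

*Proof* Call the statistic $T$ and its deficiency $\delta$. Let $K=\lfloor\min\{n^{1/d},n^{1/(2s)}\}\rfloor$, so that $p=K^d\le n$. Use (3) with $\psi=\psi^{(0)}$, $\theta\in\{\pm1\}^p$ and $a=t/\sqrt n$, where $t\le\kappa$. The sum in (4) is
$$
S_\theta=p^{-1/2}\langle\theta,Z\rangle,\qquad Z_j=\sqrt{p/n}\,\sum_l\psi_j(x_l).
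$$

Put $\bar Z=\mathbb E_0[Z\mid T]$. By Hoeffding's lemma, $\langle\theta,Z\rangle$ is sub-Gaussian with variance proxy $p$ for each sign vector $\theta$. The sign vector of $\bar Z$ takes at most $2^B$ values, so $\mathbb E_0\|\bar Z\|_1\le\sqrt{2pB}$. Also $\mathbb E_0\bar Z_j^4\le\mathbb E_0Z_j^4\le4$. Hölder's inequality gives $p^{-1}\mathbb E_0\|\bar Z\|_2^2\le2(B/p)^{1/3}$.

Averaging over $\theta$, we find one for which $\mathbb E_0\big|\mathbb E_0[S_\theta\mid T]\big|\le\sqrt2\,(B/p)^{1/6}$. Compare $q_\theta$ with the uniform density. The total variation distance between the samples exceeds that between the laws of $T$ by at most $2\delta$. By (4),
$$
4\delta\ge t\big(c_*-\sqrt2\,(B/p)^{1/6}\big)-2t^2.
$$
This is bounded below when $B/p$ is small and $t$ is a small constant. $\square$

#### 3.3.2 Random Balls

QEE uses the words $f_k(x)=1\{|x-v_k|\le\rho\}$. Here and in Section 3.3.3, the centers $v_k$ are drawn independently from a density that is at least $\frac12$. One example is the pooled density of a set of training images from $\mathcal Q$.

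Call a set $Z$ of $4n$ points *spread* if $\sum_{z'\ne z}|z-z'|^{-1}\le C_0n$ for every $z\in Z$. For $d\ge3$ and a suitable $C_0$, a uniform sample is spread with probability at least $1-Cn^{-1/2}$. Indeed, some pair is closer than $n^{-5/6}$ with probability at most $Cn^{2-5d/6}$. For a given $z$, the terms truncated at $n^{5/6}$ are independent with bounded mean. By Chernoff's bound, their sum exceeds $C_0n$ with probability at most $\exp(-n^{1/6})$.

**Lemma 4** *Let $d\ge3$, $0<\rho\le\frac15$ and $m\ge2$. There are $c_1,C_1>0$ with the following property. Put $\varepsilon=C_1(\log m)/m$, assume $n\varepsilon\le c_1$, and fix a spread set $Z$. With probability at least $1-1/m$, every $n$-point subset $X\subset Z$ is stable, in the sense that any $n$ points with the same histogram can be matched to $X$ with all distances at most $\varepsilon$.*

*Proof* For small $c_1$, the points of $Z$ are more than $2\varepsilon$ apart. Let $\tau=\beta\varepsilon$ for a small constant $\beta<\frac12$. We choose $C_1$ after $\beta$, so we may fix a $\tau$-net of $\mathcal X$ with at most $(Cm)^d$ points. The *margin* of a point $z$ for a center $v$ is $\big||z-v|-\rho\big|$.

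A *pattern* of size $k\ge1$ consists of a $k$-point set $X_0\subset Z$ and a multiset $Y_0$ of $k$ net points, each at distance at least $\varepsilon/2$ from $X_0$. A center is a *witness* for the pattern if three conditions hold:

- all points of $Z\setminus X_0$ have margin greater than $\varepsilon$;
- all points of $Y_0$ have margin greater than $\tau$;
- its ball contains different numbers of points of $X_0$ and of $Y_0$.

It suffices that every pattern has a witness among the $v_k$. To see this, suppose $Y$ has the histogram of $X$. Let $X_0$ be the set of points of $X$ with no point of $Y$ within $\varepsilon$. The other points of $X$ have distinct partners in $Y$. If $X_0$ is not empty, round the remaining points of $Y$ to the net to obtain a pattern. A witness puts partners on the same side of its sphere and is unaffected by the rounding. It then distinguishes $X$ from $Y$, which is a contradiction.

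Fix a pattern. Call a unit vector $u$ *good* for $x\in X_0$ if, for the center $x+\rho u$, all points of $Z\setminus\{x\}$ have margin greater than $2\varepsilon$ and all points of $Y_0$ have margin greater than $2\tau$.

Let $\gamma\le2\varepsilon$, and write a point at distance $r$ from $x$ as $x+re$. If its margin is at most $\gamma$, then $|r^2-2\rho r\langle u,e\rangle|\le3\rho\gamma$. The computation is Euclidean because $2\rho+\gamma<\frac12$ for small $c_1$. Since $\langle u,e\rangle$ has a bounded density for $d\ge3$, this happens for a fraction at most $C\gamma/r$ of the directions.

For $y\in Y_0$, let $x^*$ be its nearest point in $X_0$. Then $|x-y|\ge|x-x^*|/2$ for all $x\in X_0$, so
$$
\sum_{x\in X_0}|x-y|^{-1}\le2/\varepsilon+2C_0n.
$$
Averaged over $x\in X_0$, the fraction of directions that are not good is therefore at most $C\varepsilon n+C\tau(1/\varepsilon+n)$. This is at most $\frac12$ for small $c_1$ and $\beta$.

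Let $u$ be good for $x$, and let $0<t<\tau$. Both centers $x+(\rho\pm t)u$ satisfy the two margin conditions. Their balls contain the same points of $X_0$ and $Y_0$, except that exactly one contains $x$. So at least one of them is a witness. Witnesses obtained from different $x$ are distinct, since $x$ is the only point of $Z$ with margin below $\tau$. Integrating in polar coordinates, the witnesses have measure at least $ck\tau$.

There are at most $(Cm)^{(d+1)k}$ patterns of size $k$. Each lacks a witness with probability at most $e^{-ck\tau m}=m^{-c\beta C_1k}$. A union bound with large $C_1$ completes the proof. $\square$

**Theorem 4** *Let $d\ge3$, $s\ge1$ and $m\ge2$, and fix $0<\rho\le\frac15$. The QEE vocabulary satisfies*
$$
\mathbb E\,\delta_n(F)\le C\Big(\frac{n\log m}m+\frac1{\sqrt n}\Big).
$$

*Proof* We may assume $n\varepsilon\le c_1$. Given the histogram, draw a sample uniformly from the set of all samples having that histogram. Since $s\ge1$, the function $\log q$ is $C$-Lipschitz. If the set contains a stable sample, the likelihood $\prod_lq(x_l)$ therefore varies on it by a factor at most $e^{Cn\varepsilon}$. The uniform law on the set is then within $Cn\varepsilon$ of the true conditional law.

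It remains to bound the probability of an unstable sample, uniformly in $q$. Draw a uniform sample $Z$ of size $4n$ and accept each point $z$ with probability $q(z)/2$. With probability at least $1-e^{-n/2}$, at least $n$ points are accepted, and the first $n$ of them form a sample from $q$. So, for fixed centers, the probability in question is at most
$$
e^{-n/2}+\Pr(Z\text{ has an unstable }n\text{-point subset}).
$$
This bound does not depend on $q$. By Lemma 4, its average over the centers is at most $Cn^{-1/2}+1/m$. $\square$

#### 3.3.3 Smoothed Random Balls

QKE uses the words $f_k(x)=\vartheta(x-v_k)$, where $\vartheta$ is the indicator of the ball of radius $\rho$ convolved with a periodized Gaussian density of width $\sigma$.

**Theorem 5** *Let $d\ge1$, $s>0$, $m\ge m_0(d,s,L)$ and $\rho=\sigma=m^{-1/d}(\log m)^2$. The QKE vocabulary satisfies*
$$
\mathbb E\,\delta_n(F)\le C\sqrt n\,m^{-s/d}(\log m)^{2s}.
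$$
*The same bound holds if the values of the words are rounded with error at most $m^{-1-s/d}$.*

*Proof* With probability at least $1-m^{-s/d}$, every point of $\mathcal X$ is within $b=(C(\log m)/m)^{1/d}$ of a center. We work on this event.

The Fourier coefficients of $\vartheta$ satisfy $|\hat\vartheta(\xi)|\le C\sigma^de^{-2\pi^2\sigma^2|\xi|^2}$ for all $\xi$, and $\hat\vartheta(\xi)\ge c\sigma^d$ for $|\xi|\le1/(8\sigma)$. Given $q\in\mathcal Q$, Jackson's theorem provides a trigonometric polynomial $g$ with frequencies in the latter range and $\|\log q-g\|_\infty\le C\sigma^s$. We can write $g=w*\vartheta$ with $\|w\|_1\le\|w\|_2\le C\sigma^{-d}\le Cm$.

By Bernstein's inequality, every real trigonometric polynomial $u$ with frequencies $|\xi|\le1/(4\pi b)$ satisfies $\|u\|_\infty\le2\max_k|u(v_k)|$. The Hahn–Banach theorem then gives real numbers $\lambda_k$ with $\sum_k|\lambda_k|\le2\|w\|_1$ and $\sum_k\lambda_ku(v_k)=\int uw$ for all such $u$. Thus $\sum_k\lambda_kf_k-g$ has no frequencies in this range, and
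$$
\Big\|\sum_k\lambda_kf_k-g\Big\|_\infty\le3\|w\|_1\sum_{|\xi|>1/(4\pi b)}|\hat\vartheta(\xi)|\le Cm\,e^{-c\sigma^2/b^2}\le C\sigma^s.
$$
The last step uses $\sigma/b\ge c\log m$. Rounding adds an error of at most $Cm^{-s/d}$.

The density $\tilde q\propto\exp(\sum_k\lambda_kf_k)$ therefore satisfies $\|\tilde q-q\|_\infty\le C\sigma^s$. Its likelihood is a function of the histogram. So the conditional law of a uniform sample given its histogram, which does not depend on $q$, simulates $\tilde q^{\otimes n}$ exactly. By (2), it simulates $q^{\otimes n}$ with error at most $2\sqrt n\,\|\tilde q-q\|_2\le C\sqrt n\,\sigma^s$. $\square$

## 4 Comparison of the Quantization Methods

Zhang, Jin and Zhou compared K-means, QEE and QKE by experiment. Our comparison is by the size needed for $\delta_n\to0$. A sequence of vocabularies has *polynomial precision* if the values of its words are multiples of $1/M_n$ for an integer $M_n\le n^{O(1)}$. This includes all vocabularies of indicator functions.

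**Corollary 6** *Fix $d$, $s$ and $L$.*

*(i) Hard vocabularies of size $m$ with $\delta_n\to0$ exist if and only if $m/n^\gamma\to\infty$, where $\gamma=d/(2s)$ for $s\le2$ and $\gamma=d(d+4)/(8s+4d)$ for $s>2$.*

*(ii) Among vocabularies of polynomial precision, the size needed for $\delta_n\to0$ is $\min\{n,n^{d/(2s)}\}$, up to powers of $\log n$.*

*(iii) The exponent in (i) is strictly larger than that in (ii), unless $d/2\le s\le2$.*

*Proof* Part (i) follows from Theorems 1 and 2. In (ii) the histogram takes at most $(nM_n+1)^m$ values, so Theorem 3 gives the lower bound. Theorem 5 gives the upper bound $n^{d/(2s)}(\log n)^{2d+1}$.

For every $d$ and $s$, $O(n\log n)$ words also suffice, by a coin-weighing argument in the style of Erdős and Rényi (1963). Take an asymptotically sufficient grid with $m'=n^{O(1)}$ cells. A random union of cells distinguishes two given vectors of cell counts with probability at least $\frac12$, and there are at most $(m')^{2n}$ pairs of such vectors. So some $O(n\log n)$ unions determine all the counts.

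Part (iii) holds because $d(d+4)/(8s+4d)>d/(2s)$ exactly when $s>2$. $\square$

The table shows the sizes for $d\ge5$ and $s\ge1$. Logarithmic factors are omitted in the third column only.

| Smoothness | Best hard assignment (attained by K-means) | Best vocabulary of polynomial precision | Attained by |
|---|---|---|---|
| $1\le s\le2$ | $n^{d/(2s)}$ | $n$ | QEE |
| $2<s\le d/2$ | $n^{d(d+4)/(8s+4d)}$ | $n$ | QEE |
| $s>d/2$ | $n^{d(d+4)/(8s+4d)}$ | $n^{d/(2s)}$ | QKE |

In the dimension $d=128$ of SIFT descriptors, the hard exponent is $32$ at $s=2$ and still $16.5$ at $s=64$. The exponent for QEE is $1$ in both cases. The constants depend on $d$, so these figures describe growth in $n$ and are not recommended vocabulary sizes.

## 5 Conclusion

For Hölder densities on the torus that are bounded above and below, we have found the deficiency of the best hard assignment up to a constant factor. Exact K-means attains this rate, so a better clustering method can gain at most a constant. Overlapping words can gain a power of $n$, and they do so at every smoothness once $d\ge5$. For $d\ge5$ and $s\ge1$, one of the two random quantizers of Zhang, Jin and Zhou has the optimal size among vocabularies of polynomial precision, up to logarithmic factors.

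These results concern the information in the histogram. They do not show that a linear classifier extracts it, and we do not claim that the simulations for QEE and QKE are computationally efficient. We have not determined the exact logarithmic factors, the dependence of the constants on $d$, the effect of a boundary, or the size needed by unsmoothed balls outside the range $1\le s\le d/2$.
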